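\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\x}{\mathbf x}\newcommand{\y}{\mathbf y}\newcommand{\z}{\mathbf z}
\newcommand{\rr}{\mathbf r}\newcommand{\dd}{\mathbf d}\newcommand{\cc}{\mathbf c}
\newcommand{\ee}{\mathbf e}\newcommand{\s}{\mathbf s}\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}\newcommand{\w}{\mathbf w}
\newcommand{\D}{\mathbf D}\newcommand{\W}{\mathbf W}\newcommand{\EE}{\mathbf E}
\newcommand{\V}{\mathbf V}\newcommand{\I}{\mathbf I}\newcommand{\J}{\mathbf J}
\newcommand{\M}{\mathbf M}\newcommand{\G}{\mathbf G}\newcommand{\N}{\mathbf N}
\newcommand{\al}{\boldsymbol\alpha}\newcommand{\be}{\boldsymbol\beta}
\newcommand{\xib}{\boldsymbol\xi}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}
\newcommand{\DD}{\mathcal D}\newcommand{\WW}{\mathcal W}
\DeclareMathOperator{\sign}{sign}\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator*{\argmin}{arg\,min}\DeclareMathOperator*{\esssup}{ess\,sup}
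\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The Exact Order of Smoothness\\ in Task-Driven Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Task-driven dictionary learning minimizes the expected loss of a predictor
applied to sparse codes. Mairal, Bach and Ponce proved that this cost is
differentiable for elastic-net codes, although the codes are not. We determine
how many derivatives it has at every dictionary. The answer is given by the
smallest number $\sigma$ of atoms that are linearly dependent and lie, up to
signs, on an affine hyperplane missing the origin. For smooth densities and
losses, the cost is of class $C^{\sigma-1,1}$, and at every dictionary with
finite $\sigma$ it can fail to have a derivative of order $\sigma$. For Lasso
codes, which the original theorem excludes, we prove a dichotomy: near a given
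dictionary, either the cost is infinitely differentiable for all smooth data,
or it is discontinuous for some smooth data. For the elastic net we also
compute the Hessian, and give a global Lipschitz constant for the gradient
whose order in the ridge parameter is optimal. Convergence of the original
stochastic gradient algorithm follows.
\end{abstract}

\begin{IEEEkeywords}
Dictionary learning, Lasso, elastic net, bilevel optimization, stochastic
gradient descent.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{parse} codes over a \emph{learned} dictionary are widely used
as features for classification and regression, and they often work better when
the dictionary is trained together with the predictor
\cite{bradley,tddl,bahrampour}. Such training differentiates through the
solution of a nonsmooth optimization problem. Its analysis therefore depends on
how much regularity is recovered by averaging over the data.

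Take a signal $\x$ in $\R^m$ and a dictionary $\D=[\dd_1,\ldots,\dd_p]$ in
$\R^{m\times p}$. As $\D$ moves, the code of $\x$ has a kink whenever an atom
enters or leaves its support. Mairal, Bach and Ponce \cite[Proposition~1]{tddl}
showed that the expected loss $f$ is nevertheless differentiable when the data
have a density and the coding problem has a ridge term. Their theorem stops at
the first derivative. It does not cover the Lasso, which most of their
experiments use, and they note that it does not yield convergence of their
algorithm.

The theorem has since been extended, still at first order, to multimodal codes
\cite{bahrampour}. Other works study the code of a single signal: its
derivatives and Lipschitz stability \cite{bertrand,berk}, and its uniqueness
\cite{tibshirani,ewald}. Conservative Jacobians give a calculus for such maps
and asymptotic guarantees for stochastic methods \cite{bolte1,bolte2}, without
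addressing higher derivatives of the expectation. For the \emph{unsupervised}
cost, a Lipschitz gradient is known under a uniqueness assumption
\cite{online}; there, the loss of each sample is already differentiable.

Our problem is also related to the study of integrals over moving domains.
Uryasev \cite{uryasev} expressed their gradient by volume and surface terms.
Gaussian probabilities of inequality systems are known to be continuously
differentiable when active constraints are pairwise independent \cite{ackooij},
and smooth for nondegenerate polyhedra \cite{henrion,koyama}. Our
Lemma~\ref{lem:moving} covers the orders between these two cases. Similar
effects are known for ReLU networks with scalar input \cite{cheridito}, and for
box splines, whose smoothness is determined by linear dependencies among their
directions \cite{deboor}. To our knowledge, the order of smoothness of $f$ has
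not been determined. It cannot be read off a single domain, since $f$ is a sum
over as many as $3^p$ polyhedra whose singularities partly cancel.

\subsection{Contributions}
We strengthen \cite[Proposition~1]{tddl} in three ways:
\begin{itemize}
\item For the elastic net, we find the order of smoothness of $f$ at every
dictionary, with a matching converse (Proposition~\ref{prop:main}).
\item For the Lasso, we identify the dictionaries at which the theorem remains
true, and show that it then holds to all orders (Proposition~\ref{prop:lasso}).
\item We compute the Hessian, bound the Lipschitz constant of $\nabla f$ by an
explicit quantity that is polynomial in $p$, and deduce convergence of the
algorithm of \cite{tddl} (Propositions~\ref{prop:hess} and~\ref{prop:lip},
Corollary~\ref{cor:sgd}).
\end{itemize}

\subsection{Notation}
We write $\al[j]$ for the $j$-th entry of $\al$, $\ee_j$ for the $j$-th basis
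vector, $\D_\Lambda$ for the columns of $\D$ indexed by $\Lambda$, and
$\G_{\Lambda\Lambda}$ for a principal submatrix. The norm $\|\cdot\|$ is
Euclidean for vectors and spectral for matrices. Pairs $\theta=(\D,\W)$ carry
the Frobenius norm. A function is of class $C^{k,1}$ if it is $C^k$ with
Lipschitz derivatives of order $k$. Dots denote derivatives at $t=0$ along a
line $(\D+t\EE,\W+t\V)$, with $\x$ fixed.

Section~\ref{sec:tddl} recalls the formulation. Section~\ref{sec:smooth} states
the smoothness results, Section~\ref{sec:optim} turns to optimization, and
Section~\ref{sec:ex} gives examples. The proofs are in the Appendix.

\section{Task-Driven Dictionary Learning}\label{sec:tddl}
Fix $\lambda_1>0$ and $\lambda_2\ge0$. The code of $\x$ solves the elastic-net
problem \cite{zou}, which is the Lasso when $\lambda_2=0$:
\begin{equation}\label{eq:en}
\al^\star(\x,\D)\in\argmin_{\al\in\R^p}\ \tfrac12\|\x-\D\al\|^2
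+\lambda_1\|\al\|_1+\tfrac{\lambda_2}{2}\|\al\|^2 .
\end{equation}
Its residual is $\rr^\star=\x-\D\al^\star$. Each signal comes with a response
$\y$, in a Euclidean space or in a finite set of labels. Given a loss $\ell$
and model parameters $\W$, the cost is
\[
f(\D,\W)=\E_{\y,\x}\big[\ell(\y,\W,\al^\star(\x,\D))\big].
\]
One minimizes $F=f+\frac\nu2\|\W\|_{\rm F}^2$ over $\DD\times\WW$, where
$\nu\ge0$, $\WW$ is convex, and $\DD=\{\D:\|\dd_j\|\le1\text{ for all }j\}$.
In local statements, $f$ is regarded as a function on the whole space.

Let $\J_\Lambda$ be the $p\times p$ matrix obtained by padding
$(\D_\Lambda^\top\D_\Lambda+\lambda_2\I)^{-1}$ with zeros. The theorem of
\cite{tddl} assumes $\lambda_2>0$, a continuous density with compact support,
and a $C^2$ loss. It states that $f$ is differentiable, with
\begin{equation}\label{eq:grad}
\nabla_\W f=\E[\nabla_\W\ell],\qquad
\nabla_\D f=\E\big[\rr^\star\be^\top-\D\be\al^{\star\top}\big],\qquad
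\be=\J_\Lambda\nabla_{\al}\ell ,
\end{equation}
where $\Lambda$ is the support of $\al^\star$. The proof given there also
yields a quadratic Taylor remainder, with an unspecified constant.

\section{Smoothness of the Cost}\label{sec:smooth}
We first give our assumptions, and then treat the elastic net and the Lasso.

\subsection{Assumptions}
Densities are taken with respect to Lebesgue measure, or counting measure for
labels. Let $k\ge2$ be an integer.
\begin{itemize}
\item \textbf{(A)} The pair $(\y,\x)$ has a bounded density $\pi$ with compact
support, on which $\|\x\|\le R$. The loss and its derivatives in $(\W,\al)$ up
to order two are continuous in $(\y,\W,\al)$.
\item \textbf{(A$_k$)} In addition to (A), the derivatives of $\ell$ in
$(\W,\al)$ up to order $k$ are continuous. Each $\pi(\y,\cdot)$ is $C^{k-2}$ on
$\R^m$, with derivatives bounded uniformly in $\y$.
\end{itemize}
The hypotheses of \cite{tddl} imply (A). They imply (A$_2$) when the density is
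continuous on the whole space.

\subsection{The Elastic Net}
For $\rr$ in $\R^m$, let $\mathcal T(\rr)=\{j:|\dd_j^\top\rr|=\lambda_1\}$ be
the set of atoms at the threshold. Define
\begin{equation}\label{eq:sigma}
\sigma(\D)=\min\big\{|S|:\ S\subseteq\mathcal T(\rr)\text{ for some }\rr,
\text{ and }(\dd_j)_{j\in S}\text{ is linearly dependent}\big\},
\end{equation}
with $\min\emptyset=\infty$. This number does not depend on $\lambda_1$ and
belongs to $\{2,\ldots,m+1,\infty\}$. If $(S,\rr_0)$ attains the minimum, every
proper subset of $S$ indexes independent atoms. There is then a unit vector
$\cc$, unique up to sign, with support $S$ and $\D\cc=0$. We call
$(S,\rr_0,\cc)$ a \emph{witness}. When $\lambda_2>0$, the code with residual
$\rr$ is $\hat\al(\rr)$, where
\[
\hat\al(\rr)[j]=\lambda_2^{-1}\sign(\dd_j^\top\rr)\,
\big(|\dd_j^\top\rr|-\lambda_1\big)_+ .
\]

To see why $\sigma$ matters, consider $k$ threshold hyperplanes that meet in
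codimension $k-1$. A perturbation of size $t$ opens between them a cell of
volume of order $t^{k-1}$, on which the competing formulas for the code differ
by $O(t)$. This suggests a singular term of order $t^k$. Our main result says
that nothing worse happens, and that this term does not cancel.

\begin{proposition}[Exact order of smoothness]\label{prop:main}
Let $\lambda_2>0$ and $k\ge2$, and fix any $(\D,\W)$.
\begin{enumerate}
\item If $\sigma(\D)>k$ and (A$_k$) holds, then $f$ is $C^k$ near $(\D,\W)$.
\item If $\sigma(\D)=k$ and (A$_k$) holds, then $f$ is $C^{k-1,1}$ near
$(\D,\W)$.
\item Let $\sigma(\D)=k$, with witness $(S,\rr_0,\cc)$. Let $\ell$ be a
$C^\infty$ loss such that
\begin{equation}\label{eq:nondeg}
\cc^\top\nabla_{\al}\ell(\y_0,\W,\hat\al(\rr_0))\neq0\quad\text{for some }\y_0 .
\end{equation}
Then there is a compactly supported $C^\infty$ density for which $f(\cdot,\W)$
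is not $k$ times differentiable at $\D$.
\end{enumerate}
\end{proposition}

Condition \eqref{eq:nondeg} holds for the square loss $\frac12\|\y-\W\al\|^2$
whenever $\W\cc\ne0$, and for the logistic loss $\log(1+e^{-y\w^\top\al})$
whenever $\w^\top\cc\ne0$. For these losses, the order is thus exact at
\emph{every} dictionary and almost every predictor. The density $\pi$ of part~3
is not exceptional either. Since $f$ is linear in the density, for any $\pi_0$
satisfying (A), at most one mixture $(1-\eta)\pi_0+\eta\pi$ gives a cost that
is $k$ times differentiable at $\D$.

\subsection{The Lasso}
Without the ridge term, all residuals satisfy
$\|\D^\top\rr\|_\infty\le\lambda_1$, and the relevant condition is:
\begin{itemize}
\item \textbf{(U)} Whenever $\|\D^\top\rr\|_\infty\le\lambda_1$, the atoms
indexed by $\mathcal T(\rr)$ are linearly independent.
\end{itemize}
This is the condition of Ewald and Schneider \cite{ewald} for uniqueness of the
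Lasso solution for all signals. It holds if $\sigma(\D)=\infty$, and hence for
almost every $\D$ (Section~\ref{sec:ex}).

\begin{proposition}[Dichotomy for the Lasso]\label{prop:lasso}
Let $\lambda_2=0$.
\begin{enumerate}
\item If $\D$ satisfies (U) and (A) holds, then for every $\W$, $f$ is well
defined and $C^1$ near $(\D,\W)$, with gradient \eqref{eq:grad}. Under (A$_k$),
it is $C^k$ near $(\D,\W)$.
\item If $\D$ violates (U), there are a vector $\w$ and a compactly supported
$C^\infty$ density such that, for the square loss, $f(\cdot,\w)$ has no limit
at $\D$. This holds for every measurable choice of solutions in \eqref{eq:en}.
\end{enumerate}
\end{proposition}

Both converses are proved by shrinking atoms, so the perturbed dictionaries
stay in $\DD$ when $\D$ is in $\DD$.

\section{Optimization}\label{sec:optim}
In this section $\lambda_2>0$. We compute the second derivative of $f$, bound
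it, and apply the bound to stochastic gradient descent.

\subsection{Curvature of $f$}
For a signal whose support $\Lambda$ is locally constant, we drop the stars and
set $\xib=\EE^\top\rr-\D^\top\EE\al$. Differentiating the identity
$\D_\Lambda^\top\rr=\lambda_2\al_\Lambda+\lambda_1\sign(\al_\Lambda)$ gives
\begin{equation}\label{eq:dots}
\dot\al=\J_\Lambda\xib,\qquad \dot\rr=-\EE\al-\D\dot\al,\qquad
\ddot\al=2\J_\Lambda(\EE^\top\dot\rr-\D^\top\EE\dot\al).
\end{equation}
Changes of support do not contribute to the gradient, but they do contribute to
the Hessian. Let $\s\in\{-1,0,1\}^p$ have support $\Lambda$, and let
$j\notin\Lambda$ and $\tau=\pm1$. The \emph{facet} $\mathcal F_{\s,j,\tau}$ is
the set of signals for which $\sign(\al)=\s$, $\tau\dd_j^\top\rr=\lambda_1$,
and $|\dd_i^\top\rr|<\lambda_1$ for all other $i\notin\Lambda$. We attach to it
\[
\vv=\ee_j-\J_\Lambda\D^\top\dd_j,\qquad q=\dd_j^\top\D\vv .
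\]

\begin{proposition}[Hessian of $f$]\label{prop:hess}
Assume (A$_2$) and $\sigma(\D)>2$. With $dS$ the surface measure,
\begin{equation}\label{eq:hess}
\ddot f=\E\Big[\nabla^2\ell\big[(\V,\dot\al),(\V,\dot\al)\big]
+\nabla_{\al}\ell^\top\ddot\al\Big]
+\sum_{\s,j,\tau}\int\!\!\int_{\mathcal F_{\s,j,\tau}}
\frac{\tau\,(\vv^\top\nabla_{\al}\ell)\,(\vv^\top\xib)^2}
{(\lambda_2+q)\,\|\D\vv\|}\,\pi\,dS(\x)\,d\y .
\end{equation}
\end{proposition}

The sum can have exponentially many terms, but it admits a polynomial bound.
Let $\bar\pi$ be the density of $\x$, and set
\[
\Gamma=\sup_{\|\uu\|=1}\int_{\uu^\perp}\esssup_{t\in\R}\bar\pi(\z+t\uu)\,d\z .
\]
This is finite under (A). If $\bar\pi$ is $C^1$, it is at most
$\frac12\sup_{\|\uu\|=1}\int|\uu^\top\nabla\bar\pi|$. For compact $\WW$, let
$K$ bound the norms of the gradient and Hessian of $\ell$ in $(\W,\al)$, over
$\y$ in the support, $\W\in\WW$ and $\|\al\|_1\le R^2/(2\lambda_1)$.

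\begin{proposition}[Lipschitz constant of the gradient]\label{prop:lip}
Assume (A), and let $\WW$ be compact and convex. Then $\nabla f$ is Lipschitz
on $\DD\times\WW$ with constant
\[
L=K\left[\Big(1+\frac{2R}{\lambda_2}\Big)^2+\frac{6R}{\lambda_2^{3/2}}
+\frac{4p\,\Gamma R^2}{\lambda_2^2}
\Big(p+\frac{\lambda_2R^2}{\lambda_1^2}\Big)\right].
\]
The order $\lambda_2^{-2}$ as $\lambda_2\to0$ cannot be improved.
\end{proposition}

\subsection{Convergence of the Algorithm}
Algorithm~1 of \cite{tddl} iterates
$\theta_{t+1}=\Pi_\Theta(\theta_t-\rho_tg_t)$, where $\Pi_\Theta$ projects onto
$\Theta=\DD\times\WW$. Here $g_t$ is the integrand of \eqref{eq:grad} at a fresh
independent sample, with $\nu\W$ added to its $\W$ component. Let $L'=L+\nu$.
Following Davis and Drusvyatskiy \cite{davis}, we measure stationarity by
\[
\gamma(\theta)=2L'\|\theta-\hat\theta\|,\qquad
\hat\theta=\argmin_{\theta'\in\Theta}\ F(\theta')+L'\|\theta'-\theta\|^2 .
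\]
It vanishes exactly at the stationary points of $F$ on $\Theta$.
Proposition~\ref{prop:lip} makes their argument applicable.

\begin{corollary}[Convergence]\label{cor:sgd}
Under the assumptions of Proposition~\ref{prop:lip}, let
$\Delta=F(\theta_1)-\min_\Theta F$ and
$G=K(1+2R/\lambda_2)+\nu\max_{\WW}\|\W\|_{\rm F}$. For deterministic steps,
\begin{equation}\label{eq:sgd}
\sum_{t=1}^T\rho_t\,\E[\gamma(\theta_t)^2]\le4\Delta+4L'G^2\sum_{t=1}^T\rho_t^2 .
\end{equation}
With $\rho_t=\sqrt{\Delta/(L'G^2T)}$, the average of $\E[\gamma(\theta_t)^2]$
is at most $8G\sqrt{L'\Delta/T}$. With the steps
$\rho_t=\min(\rho,\rho t_0/t)$ of \cite{tddl}, almost surely every limit point
of $(\theta_t)$ is stationary.
\end{corollary}

\section{Examples}\label{sec:ex}
\subsection{Values of $\sigma$}
For a witness, put $\tau_j=\sign(\dd_j^\top\rr_0)$. Then $\D\cc=0$ gives
$\sum_{j\in S}\tau_j\cc[j]=0$, so the points $\tau_j\dd_j$, $j\in S$, are
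affinely dependent. Since $|S|\le m+1$, almost every dictionary has
$\sigma=\infty$; this is the general position argument of \cite{tibshirani}.
Each $k$ in $\{2,\ldots,m+1\}$ is attained by the atoms
$\ee_1,\ldots,\ee_{k-1}$ together with their average.

We have $\sigma=2$ exactly when two nonzero atoms agree up to sign. Away from
such dictionaries, (A$_2$) already makes the elastic-net cost $C^2$.

\subsection{Normalized Atoms}
Three distinct points of a sphere are affinely independent. If the atoms have
unit norm and are distinct up to sign, then $\sigma\ge4$, and under (A$_4$) the
elastic-net cost is $C^{3,1}$ near $\D$. A fourth derivative need not exist:
the four atoms $(\pm1,0,1)/\sqrt2$ and $(0,\pm1,1)/\sqrt2$ have $\sigma=4$.

\subsection{Regularity of the Density}
The exponent $k-2$ in (A$_k$) cannot be lowered in part~1 of
Proposition~\ref{prop:main}. Take $m=p=1$, $\ell=\alpha$, and a continuous
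$\bar\pi$ supported in $(0,\infty)$. For $d>0$,
\[
f(d)=\frac{d}{d^2+\lambda_2}\,P(\lambda_1/d),\qquad
P(t)=\int(x-t)_+\,\bar\pi(x)\,dx .
\]
Since $P''=\bar\pi$, the cost is $C^k$ near $d$ if and only if $\bar\pi$ is
$C^{k-2}$ near $\lambda_1/d$.

\section{Conclusion}
For smooth data, the integer $\sigma(\D)$ determines the regularity of the
task-driven cost with elastic-net codes. For the Lasso, uniqueness of the codes
separates smoothness from discontinuity. Our convergence guarantee requires
$\lambda_2>0$, independent samples and a compact set of predictors. We leave
open the convergence of the algorithm for $\lambda_2=0$, and the optimal
dependence of $L$ on $p$.

\appendix[Proofs and Lemmas]
We start with two lemmas. The first writes $\nabla f$ as a sum of integrals
over polyhedra, and the second gives the regularity of such integrals.

\subsection{The Cells of the Sparse Code}
Recall (see \cite[Lemma~1]{tddl}) that $\al$ solves \eqref{eq:en} if and only
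if $\rr=\x-\D\al$ satisfies
\begin{equation}\label{eq:kkt}
\dd_j^\top\rr=\lambda_2\al[j]+\lambda_1\sign(\al[j])\ \text{ if }\al[j]\ne0,
\qquad|\dd_j^\top\rr|\le\lambda_1\ \text{ otherwise.}
\end{equation}
By strict convexity of the squared norm, all solutions have the same residual.
Comparison with $\al=0$ gives
\begin{equation}\label{eq:apriori}
\|\rr\|^2+2\lambda_1\|\al\|_1+\lambda_2\|\al\|^2\le\|\x\|^2 .
\end{equation}
For a sign vector $\s$ with support $\Lambda$ such that $\J_\Lambda$ exists,
set
\[
\al^{\s}=\J_\Lambda(\D^\top\x-\lambda_1\s),\qquad\rr^{\s}=\x-\D\al^{\s},\qquad
\M_\Lambda=\I-\D\J_\Lambda\D^\top .
\]
The map $\x\mapsto\rr^{\s}$ is affine with linear part $\M_\Lambda$. If
$\lambda_2>0$, then
$\M_\Lambda=(\I+\D_\Lambda\D_\Lambda^\top/\lambda_2)^{-1}$ is positive definite.
The \emph{constraints} of $\s$ are the affine functions of $\x$
\[
\s[j]\,\al^{\s}[j]\quad(j\in\Lambda),\qquad
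\lambda_1-\tau\dd_j^\top\rr^{\s}\quad(j\notin\Lambda,\ \tau=\pm1).
\]
Let $C_{\s}(\D)$ be the set where all of them are positive, and
$\bar C_{\s}(\D)$ the set where all are nonnegative. By \eqref{eq:kkt},
$\al^{\s}$ is a solution on $\bar C_{\s}(\D)$. Conversely, a solution with sign
$\s$ equals $\al^{\s}$, and then $\x\in\bar C_{\s}(\D)$. Let
$B=\{\x:\|\x\|\le R\}$.

\begin{lemma}[Cell decomposition]\label{lem:cells}
Fix $\D_0$. Assume that $\lambda_2>0$, or that $\lambda_2=0$ and $\D_0$
satisfies (U). There are an open ball $\mathcal U$ around $\D_0$ and a set
$\mathcal S$ of sign vectors, whose matrices $\J_\Lambda$ exist on
$\mathcal U$, with the following properties.
\begin{enumerate}
\item On $B\times\mathcal U$, the code is unique, is Lipschitz, and has its
sign in $\mathcal S$.
\item Let $\D\in\mathcal U$, $\s\in\mathcal S$ and
$\x\in B\cap\bar C_{\s}(\D)$. Any $l$ constraints of $\s$ that vanish at $\x$
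have linearly independent gradients, provided that $l<\sigma(\D)$ or
$\lambda_2=0$.
\item Under (A), $f$ is $C^1$ for $\D\in\mathcal U$, \eqref{eq:grad} holds, and
\begin{equation}\label{eq:sum}
\dot f=\sum_{\s\in\mathcal S}\int_{C_{\s}(\D)}h_{\s}\,d\x,\qquad
h_{\s}=\int\big(\langle\nabla_\W\ell,\V\rangle
+\nabla_{\al}\ell^\top\dot\al^{\s}\big)\,\pi(\y,\x)\,d\y ,
\end{equation}
where the gradients of $\ell$ are evaluated at $(\y,\W,\al^{\s})$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) If $\lambda_2>0$, uniqueness follows from strong convexity, and we let
$\mathcal S$ contain all sign vectors. If $\lambda_2=0$, let $\mathcal S$
consist of those whose support indexes independent atoms of $\D_0$. Choose
$\mathcal U$ so small that these families stay independent on its closure.

After shrinking $\mathcal U$, the following also holds: if $\D\in\mathcal U$,
$\|\rr\|\le R$ and $\|\D^\top\rr\|_\infty\le\lambda_1$, then the set
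$\mathcal T(\rr)$ computed with $\D$ indexes independent atoms of $\D_0$.
Otherwise there would be counterexamples with $\D_n\to\D_0$, $\rr_n\to\rr$ and
a fixed index set, and $\rr$ would contradict (U). All solutions of
\eqref{eq:en} share a residual $\rr$, of norm at most $R$, and are supported in
$\mathcal T(\rr)$. Hence the solution is unique and its sign is in
$\mathcal S$.

In both cases $\al^\star$ is bounded and has a closed graph, so it is
continuous. At each point it equals one of the maps $\al^{\s}$, which are
Lipschitz on $B\times\mathcal U$. On a convex set, a continuous selection of
finitely many Lipschitz maps is Lipschitz \cite[Chapter~4]{scholtes}.

2) If $\lambda_2>0$, then
$\lambda_2\s[j]\al^{\s}[j]=\s[j]\dd_j^\top\rr^{\s}-\lambda_1$ for
$j\in\Lambda$. The vanishing constraints therefore correspond to distinct
indices $j\in\mathcal T(\rr^{\s})$, and their gradients are nonzero multiples
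of $\M_\Lambda\dd_j$. The claim follows from \eqref{eq:sigma}.

If $\lambda_2=0$, the set $\mathcal T(\rr^{\s})$ contains $\Lambda$ and indexes
independent atoms. Up to sign, the constraints with $j\in\Lambda$ have as
gradients the columns of $\D_\Lambda(\D_\Lambda^\top\D_\Lambda)^{-1}$, which
form a basis of the range of $\D_\Lambda$. The other vanishing constraints have
gradients $\pm\M_\Lambda\dd_j$ with $j\in\mathcal T(\rr^{\s})\setminus\Lambda$.
Since $\M_\Lambda$ projects onto the orthogonal complement of that range, the
whole family is independent.

3) Fix $\D\in\mathcal U$. By part~2 with $l=1$, the sets $B\cap C_{\s}(\D)$
partition $B$ up to finitely many hyperplanes. For $\x\in B\cap C_{\s}(\D)$,
the maps $\al^\star(\x,\cdot)$ and $\al^{\s}(\x,\cdot)$ agree near $\D$. So for
almost every sample the loss is $C^1$ near $(\D,\W)$. By part~1, it is locally
Lipschitz uniformly over samples. Dominated convergence, applied to the Taylor
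remainder and then to the gradient, shows that $f$ is $C^1$ and gives
\eqref{eq:sum}. Substituting \eqref{eq:dots} gives \eqref{eq:grad}.
\end{IEEEproof}

\subsection{Integrals over Moving Domains}
Let $n\ge1$, and let $\theta$ range over a neighborhood of $\theta_0$. Let
$a_1,\ldots,a_N$ be $C^\infty$ functions of $(\x,\theta)$. Let $h(\x,\theta)$
vanish for $\x\notin B$ and have continuous derivatives
$\partial_{\x}^b\partial_\theta^{b'}h$ for $|b|\le n-1$ and $|b|+|b'|\le n$.
Define
\[
I(\theta)=\int h(\x,\theta)\prod_{i=1}^N1_{\{a_i(\x,\theta)>0\}}\,d\x .
\]
We say that (T$_l$) holds if, at every $\x\in B$ where all
$a_i(\x,\theta_0)\ge0$, any family of at most $l$ of the $a_i$ that vanish at
$(\x,\theta_0)$ has linearly independent gradients in $\x$.

\begin{lemma}[Regularity under partial transversality]\label{lem:moving}
Under (T$_n$), $I$ is $C^{n-1,1}$ near $\theta_0$. Under (T$_{n+1}$), it is
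$C^n$ near $\theta_0$, and at $\theta_0$ the classical formula
(cf.~\cite{uryasev}) holds:
\begin{equation}\label{eq:transport}
\dot I=\int_{\{a_i>0\ \forall i\}}\dot h\,d\x
+\sum_i\int_{\{a_i=0,\ a_j>0\ \forall j\neq i\}}
\frac{h\,\dot a_i}{\|\nabla_{\x}a_i\|}\,dS .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $l$ be $n$ or $n+1$, according to the hypothesis.

\emph{Localization.} Fix $\x_0\in B$. If some $a_i(\x_0,\theta_0)$ is negative,
the integrand vanishes near $(\x_0,\theta_0)$. Otherwise, discard the $a_i$
that are positive at this point, since they play no role nearby. For each set
$S$ of at most $l$ remaining indices, complete $(a_i)_{i\in S}$ by linear forms
in $\x$ to a map $\Phi_S$ into $\R^m$ whose Jacobian in $\x$ is invertible at
$(\x_0,\theta_0)$. All the maps $(\x,\theta)\mapsto(\Phi_S(\x,\theta),\theta)$
are diffeomorphisms on a common neighborhood $O\times\Omega$ of
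$(\x_0,\theta_0)$. By a finite smooth partition of unity in $\x$, we may assume
that $h$ vanishes outside a compact subset of $O$.

\emph{Smoothing.} Let $H$ be smooth and nondecreasing, equal to $0$ on
$(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
$H_\varepsilon(t)=H(t/\varepsilon)$. For a multi-index $\mu$, define
\[
\mathcal I_\varepsilon[u,\mu](\theta)
=\int u\prod_iH_\varepsilon^{(\mu_i)}(a_i)\,d\x,
\qquad\operatorname{ex}(\mu)=\sum_i(\mu_i-1)_+ .
\]
Then $I_\varepsilon=\mathcal I_\varepsilon[h,0]$ tends to $I$ pointwise. Call
$(u,\mu)$ \emph{admissible} if $|\mu|\le n$, and $u$ is independent of
$\varepsilon$, vanishes outside a compact subset of $O$, and has jointly
continuous $\x$-derivatives up to order $\operatorname{ex}(\mu)$.

Each derivative of $I_\varepsilon$ of order at most $n$ is a finite sum of
terms $\mathcal I_\varepsilon[u,\mu]$ in which $u$ is $\partial_\theta^{b'}h$
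times a smooth function and $|b'|+|\mu|\le n$. These terms are admissible,
because $\operatorname{ex}(\mu)\le(|\mu|-1)_+$.

\emph{Integration by parts.} Suppose that $\mu_i\ge2$, and let $S$ be the
support of $\mu$. The chart $\Phi_S$ provides a smooth vector field $X$ with
$X^\top\nabla_{\x}a_j=\delta_{ij}$ for $j\in S$. The divergence theorem gives
\[
\mathcal I_\varepsilon[u,\mu]
=-\mathcal I_\varepsilon[\operatorname{div}(uX),\mu-\ee_i]
-\sum_{j\notin S}\mathcal I_\varepsilon
[u\,X^\top\nabla_{\x}a_j,\ \mu-\ee_i+\ee_j].
\]
Each multi-index on the right has length at most $|\mu|$, and its value of
$\operatorname{ex}$ is smaller by one. So all these terms are admissible. By
induction, it remains to treat the case where $u$ is continuous and $\mu$ is
the indicator of a set $S$ with $|S|\le n$.

\emph{Bounds.} In that case, the substitution $\Phi_S=(\varepsilon\zeta,\z)$,
with $\zeta\in\R^S$, gives
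\begin{equation}\label{eq:terminal}
\mathcal I_\varepsilon[u,\mu](\theta)=\iint\tilde u(\varepsilon\zeta,\z,\theta)
\prod_{i\in S}H'(\zeta_i)\prod_{j\notin S}
H_\varepsilon\big(\tilde a_j(\varepsilon\zeta,\z,\theta)\big)\,d\zeta\,d\z .
\end{equation}
Here $\tilde a_j$ and $\tilde u$ are $a_j$ and $u/|\det\partial_{\x}\Phi_S|$ in
the new coordinates. Extended by zero, $\tilde u$ is continuous and compactly
supported, locally uniformly in $\theta$. Thus \eqref{eq:terminal} is locally
bounded, uniformly in $\varepsilon$. So are the derivatives of $I_\varepsilon$
up to order $n$. By the Arzel\`a--Ascoli theorem, $I$ is $C^{n-1,1}$ near
$\theta_0$.

\emph{Convergence.} Let $l=n+1$. For $j\notin S$, the map $\Phi_{S\cup\{j\}}$
is also a chart, so $\nabla_{\z}\tilde a_j\ne0$. Hence, for each $\theta$, we
have $\tilde a_j(0,\z,\theta)\ne0$ for almost every $\z$ in the chart. By
dominated convergence, as $(\varepsilon,\theta')\to(0,\theta)$,
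\[
\mathcal I_\varepsilon[u,\mu](\theta')\longrightarrow
\int\tilde u(0,\z,\theta)\prod_{j\notin S}1_{\{\tilde a_j(0,\z,\theta)>0\}}\,d\z .
\]
Since this joint limit exists at every $\theta$, the convergence is locally
uniform. All derivatives of $I_\varepsilon$ up to order $n$ therefore converge
locally uniformly, and $I$ is $C^n$. Finally,
$\dot I_\varepsilon=\mathcal I_\varepsilon[\dot h,0]
+\sum_i\mathcal I_\varepsilon[h\dot a_i,\ee_i]$. On $\{a_i=0\}$ we have
$d\z/|\det\partial_{\x}\Phi_{\{i\}}|=dS/\|\nabla_{\x}a_i\|$, so the limit is
\eqref{eq:transport}.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:main}}
\begin{IEEEproof}[Parts 1 and 2]
Fix a direction $(\EE,\V)$, and apply Lemma~\ref{lem:moving} with $n=k-1$ to
each term of \eqref{eq:sum}. Under (A$_k$), $\nabla\ell$ is $C^n$ and
$\pi(\y,\cdot)$ is $C^{n-1}$, so $h_{\s}$ has the required derivatives. By
Lemma~\ref{lem:cells}, (T$_{n+1}$) holds if $\sigma(\D)>k$, and (T$_n$) holds
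if $\sigma(\D)=k$. Each partial derivative of $f$ is thus $C^{k-1}$ in the
first case and $C^{k-2,1}$ in the second.
\end{IEEEproof}

For a set $A$ of indices and $0<t<1$, let $\D^{A,t}$ be the dictionary obtained
by multiplying the atoms in $A$ by $1-t$.

\begin{IEEEproof}[Part 3]
Choose the sign of $\cc$ so that the quantity in \eqref{eq:nondeg} is positive.
By \eqref{eq:kkt} and Lemma~\ref{lem:cells}, the map
$\hat\x(\rr)=\rr+\D\hat\al(\rr)$ is a homeomorphism of $\R^m$, with inverse
$\x\mapsto\rr^\star$. Take neighborhoods $Y$ of $\y_0$ and $O$ of $\rr_0$ on
which
\begin{equation}\label{eq:pos}
\cc^\top\nabla_{\al}\ell(\y,\W,\hat\al(\rr))>0
\quad\text{and}\quad\rr_0^\top\rr>0 .
\end{equation}
Let $\pi$ be a smooth density with compact support in $Y\times\hat\x(O)$, and
positive at $(\y_0,\hat\x(\rr_0))$. Set
\[
\EE=\rr_0\cc^\top,\qquad\phi(\D')=\langle\nabla_\D f(\D',\W),\EE\rangle,\qquad
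\Delta_t=\sum_{A\subseteq S}(-1)^{|A|}\phi(\D^{A,t}).
\]
This mixed difference has order $k$, so it annihilates polynomials of degree
less than $k$. If $f(\cdot,\W)$ were $k$ times differentiable at $\D$, Taylor's
formula for $\phi$ would give $\Delta_t=o(t^{k-1})$. We show that
$\liminf_{t\downarrow0}\Delta_t/t^{k-1}>0$.

\emph{Step 1: residual coordinates.} For a dictionary $\D'$, the inverse of
$\x\mapsto\rr^{\s}$ is $\rr\mapsto\x_{\s}=\rr+\D'\al_{\s}$, where
$\al_{\s}[j]=(\dd_j'^\top\rr-\lambda_1\s[j])/\lambda_2$ on $\Lambda$ and
$\al_{\s}[j]=0$ elsewhere. Its Jacobian determinant is
$\det(\I+\G_{\Lambda\Lambda})$, with $\G=\D'^\top\D'/\lambda_2$. Put
\[
\N_\Lambda=\det(\I+\G_{\Lambda\Lambda})\,\J_\Lambda
=\lambda_2^{-1}\adj(\I+\G_{\Lambda\Lambda}),\qquad
\mathbf b(\x,\al)=\int\nabla_{\al}\ell(\y,\W,\al)\,\pi(\y,\x)\,d\y .
\]
Adjugates are padded with zeros to size $p\times p$, and $\N_\emptyset=0$. Let
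$\chi_{-1},\chi_0,\chi_1$ be the indicators of $(-\infty,-\lambda_1)$,
$(-\lambda_1,\lambda_1)$ and $(\lambda_1,\infty)$. Then \eqref{eq:sum} becomes
\[
\phi(\D')=\sum_{\s}\int\psi_{\s}(\rr,\D')\prod_{j=1}^p
\chi_{\s[j]}(\dd_j'^\top\rr)\,d\rr,\qquad
\psi_{\s}=\mathbf b(\x_{\s},\al_{\s})^\top\N_\Lambda
(\EE^\top\rr-\D'^\top\EE\al_{\s}).
\]
The $\psi_{\s}$ are smooth. For $\D'$ near $\D$, they vanish outside a fixed
ball centered at $\rr_0$. All integrals and volumes below are restricted to
this ball.

\emph{Step 2: the leading term.} For $j\in S$, let
$\delta_{\s,j}=\chi_{\s[j]}(\dd_j^\top\rr)-\chi_{\s[j]}((1-t)\dd_j^\top\rr)$.
It vanishes outside
\[
Z_j=\{\rr:\lambda_1\le|\dd_j^\top\rr|\le\lambda_1/(1-t)\}.
\]
Expanding the products of indicators gives
\[
\Delta_t=\sum_{Q\subseteq S}\sum_{\s}\int\prod_{j\in Q}\delta_{\s,j}
\prod_{j\notin Q}\chi_{\s[j]}(\dd_j^\top\rr)
\Big[\sum_{A:\,Q\subseteq A\subseteq S}(-1)^{|A\setminus Q|}
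\psi_{\s}(\rr,\D^{A,t})\Big]d\rr .
\]
The bracket is a mixed difference of a smooth function, and is
$O(t^{k-|Q|})$. If $Q\ne S$, the atoms in $Q$ are independent, so
$\bigcap_{j\in Q}Z_j$ has volume $O(t^{|Q|})$. These terms contribute $O(t^k)$.
The term $Q=S$ is an integral over $Z=\bigcap_{j\in S}Z_j$, which has volume
$O(t^{k-1})$. We may therefore change its integrand by $O(t)$ at a cost
$O(t^k)$.

Let $\rr\in Z$ lie on none of the threshold hyperplanes of $\D$ or $\D^{S,t}$,
and put $P(\rr)=\{j\notin S:|\dd_j^\top\rr|>\lambda_1\}$. For $j\in S$, the
factor $\delta_{\s,j}$ equals $1$ if $\s[j]=\sign(\dd_j^\top\rr)$, equals $-1$
if $\s[j]=0$, and vanishes otherwise. So exactly one sign vector contributes
for each $A\subseteq S$. It has support $A\cup P(\rr)$ and weight
$(-1)^{k-|A|}$, and it satisfies $\al_{\s}=\hat\al(\rr)+O(t)$ and
$\x_{\s}=\hat\x(\rr)+O(t)$. Consequently, with all matrices evaluated at $\D$,
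\begin{equation}\label{eq:lead}
\Delta_t=\int_Z\mathbf b(\hat\x,\hat\al)^\top
\Big[\sum_{A\subseteq S}(-1)^{k-|A|}\N_{A\cup P(\rr)}\Big]
(\EE^\top\rr-\D^\top\EE\hat\al)\,d\rr+O(t^k).
\end{equation}

\emph{Step 3: the alternating sum does not cancel.} Every $p\times p$ matrix
$\G$ satisfies
$\det(\I+\G_{\Lambda\Lambda})=\sum_{Q\subseteq\Lambda}\det\G_{QQ}$. For $P$
disjoint from $S$, inclusion--exclusion yields
\[
\sum_{A\subseteq S}(-1)^{k-|A|}\det(\I+\G_{A\cup P,A\cup P})
=\sum_{Q:\,S\subseteq Q\subseteq S\cup P}\det\G_{QQ}.
\]
Differentiating this polynomial identity in the entries of $\G$ gives
\[
\sum_{A\subseteq S}(-1)^{k-|A|}\N_{A\cup P}
=\lambda_2^{-1}\sum_{Q:\,S\subseteq Q\subseteq S\cup P}\adj(\G_{QQ}).
\]
At $\G=\D^\top\D/\lambda_2$, each $\G_{QQ}$ on the right is positive
semidefinite and has $\cc_Q$ in its kernel. Its adjugate is a positive multiple
of $\cc\cc^\top$ if the kernel is a line, and is zero otherwise. For $Q=S$, the
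kernel is a line. The sum therefore equals $\kappa_P\,\cc\cc^\top$, with
$\kappa_P\ge\kappa_\emptyset>0$.

\emph{Step 4: the lower bound.} Since $\D\cc=0$ and $\EE\cc=\rr_0$,
\eqref{eq:lead} reduces to
\[
\Delta_t=\int_Z\kappa_{P(\rr)}\,
\big(\cc^\top\mathbf b(\hat\x(\rr),\hat\al(\rr))\big)\,(\rr_0^\top\rr)\,d\rr
+O(t^k).
\]
By \eqref{eq:pos} and the choice of $\pi$, the integrand is nonnegative, and is
bounded below by a positive constant near $\rr_0$. For a small fixed $\eta>0$,
consider the points $(1+t/2)\rr_0+\uu+\z$, where $\uu$ is in the range of
$\D_S$, $\z$ is orthogonal to it, $\|\uu\|\le\eta t$ and $\|\z\|\le\eta$. They
satisfy $\lambda_1\le|\dd_j^\top\rr|\le(1+t)\lambda_1$ for $j\in S$, so they
belong to $Z$. For small $t$ they lie in that neighborhood of $\rr_0$. As
$\D_S$ has rank $k-1$, their volume is a positive constant times $t^{k-1}$.
This proves the claim.
\end{IEEEproof}

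\subsection{Proof of Proposition~\ref{prop:lasso}}
\begin{IEEEproof}
1) The first statement is contained in Lemma~\ref{lem:cells}. That lemma also
gives (T$_l$) for every $l$, so Lemma~\ref{lem:moving} with $n=k-1$ applies to
each term of \eqref{eq:sum}.

2) Among the vectors violating (U), choose $\rr_0$ with
$S=\mathcal T(\rr_0)$ maximal. Then $\D_S$ and $\D$ have the same range.
Otherwise, we could move $\rr_0$ along a nonzero direction in the range of $\D$
orthogonal to the columns of $\D_S$, until another atom reaches the threshold.

Put $\tau_i=\sign(\dd_i^\top\rr_0)$. Let $O$ be the set of signals
$\rr_0+\z+\D\al$, where $\D^\top\z=0$, $\al$ is supported on $S$, and
$\tau_i\al[i]>0$ for $i\in S$. It is open because the two ranges agree. Fix
$\cc\ne0$ supported in $S$ with $\D\cc=0$, and an index $j$ with $\cc[j]\ne0$.

For $\x\in O$, conditions \eqref{eq:kkt} show that $\al+\eta\cc$ is a solution
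for all small $|\eta|$. All solutions have residual $\rr_0+\z$. They therefore
have the same $\ell_1$-norm and satisfy $\tau_j\al[j]\ge0$. Hence the minimum
and maximum of $\tau_j\al[j]$ over the compact solution set satisfy
$0\le\mu_-(\x)<\mu_+(\x)$.

Let $\al_t$ be any solution for $\D^{A,t}$, and let $\tilde\al_t$ be obtained
by multiplying its entries in $A$ by $1-t$. Then $\tilde\al_t$ minimizes the
Lasso objective for $\D$ plus $\lambda_1\frac t{1-t}\|\al_A\|_1$. It follows
that $\|(\tilde\al_t)_A\|_1\le\|\al_A\|_1$ for every solution $\al$ for $\D$.
The $\al_t$ are bounded by \eqref{eq:apriori}, and their limit points as
$t\downarrow0$ are solutions for $\D$. These limit points thus minimize
$\|\al_A\|_1$ over the solution set. So $\tau_j\al_t[j]$ tends to $\mu_-(\x)$
when $A=\{j\}$, and to $\mu_+(\x)$ when $A$ is the complement of $\{j\}$.

Take $\w=\tau_j\ee_j$ and a smooth density with compact support in
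$(-2,-1)\times O$. By dominated convergence, the two limits of
$f(\D^{A,t},\w)$ are
$\frac12\E[(y-\mu_-)^2]<\frac12\E[(y-\mu_+)^2]$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:hess}}
\begin{IEEEproof}
Apply \eqref{eq:transport} to \eqref{eq:sum}. The volume terms add up to the
expectation in \eqref{eq:hess}. We group the surface terms in pairs.

Fix $(\s,j,\tau)$, and put $\s'=\s+\tau\ee_j$ and
$a=\lambda_1-\tau\dd_j^\top\rr^{\s}$. The vector
$(\D^\top\D+\lambda_2\I)\vv$ vanishes on $\Lambda$ and has $j$-th entry
$\lambda_2+q$. Together with the definitions of $\vv$ and $\al^{\s'}$, this
gives
\begin{equation}\label{eq:v}
\D\vv=\M_\Lambda\dd_j,\qquad
\lambda_2\|\vv\|^2+\|\D\vv\|^2=\lambda_2+q,\qquad
\al^{\s'}=\al^{\s}-\frac{\tau a}{\lambda_2+q}\,\vv .
\end{equation}
The constraint of $\s'$ with index $j$ is thus $a'=-a/(\lambda_2+q)$. On
$\{a=0\}$ the two codes coincide, and so do their constraints with indices
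other than $j$. The surface terms of $a$ and $a'$ are therefore integrals over
the same set $\mathcal F_{\s,j,\tau}$. Every surface term belongs to exactly
one such pair.

On this facet, $\dot a'/\|\nabla_{\x}a'\|=-\dot a/\|\nabla_{\x}a\|$, so the
pair contributes the integral of
$(h_{\s}-h_{\s'})\dot a/\|\nabla_{\x}a\|$. There, \eqref{eq:dots} and
\eqref{eq:v} give
\[
\dot a=-\tau\vv^\top\xib,\qquad\nabla_{\x}a=-\tau\D\vv,\qquad
\dot\al^{\s}-\dot\al^{\s'}=\frac{\tau\dot a}{\lambda_2+q}\,\vv .
\]
The terms in $\V$ cancel, and substitution gives \eqref{eq:hess}.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:lip}}
\begin{IEEEproof}
Assume first (A$_2$). We bound \eqref{eq:hess} for a unit direction
$(\EE,\V)$, at a point of $\DD\times\WW$ where no two atoms agree up to sign.

\emph{Volume term.} We have $\|\J_\Lambda\|\le1/\lambda_2$,
$\|\J_\Lambda\D^\top\|\le1/(2\sqrt{\lambda_2})$ and $\|\M_\Lambda\|\le1$. Also
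$\dot\rr=-\M_\Lambda\EE\al-\D\J_\Lambda\EE^\top\rr$. From \eqref{eq:dots} and
\eqref{eq:apriori},
\begin{equation}\label{eq:bounds}
\|\dot\al\|\le2R/\lambda_2,\qquad\|\dot\rr\|\le2R/\sqrt{\lambda_2},\qquad
\|\ddot\al\|\le6R/\lambda_2^{3/2}.
\end{equation}
This accounts for the first two terms of $L$.

\emph{Surface terms.} Consider a point of $B\cap\mathcal F_{\s,j,\tau}$, and
put $\omega=1+q/\lambda_2\ge1$. By \eqref{eq:v}, \eqref{eq:apriori} and the
Cauchy--Schwarz inequality,
\[
\|\vv\|\le\sqrt\omega\le\omega,\qquad
|\vv^\top\xib|\le\|\vv\|\|\rr\|+\|\D\vv\|\|\al\|\le R\sqrt\omega .
\]
The facet has normal $\D\vv$, and $\dd_j^\top\D\vv=q>0$. If we parametrize it
by its projection $\z$ onto $\dd_j^\perp$, then
$dS/\|\D\vv\|=\|\dd_j\|\,d\z/q\le d\z/q$. After integration in $\y$, the
integrand with respect to $d\z$ is at most
$KR^2\lambda_2^{-2}(1+\lambda_2/q)\,\bar\pi$ in absolute value.

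To bound $q=\dd_j^\top\M_\Lambda\dd_j$ from below, we use \eqref{eq:kkt} and
$|\Lambda|\le p-1$:
\[
\lambda_1^2=(\dd_j^\top\rr)^2\le q\,\rr^\top\M_\Lambda^{-1}\rr
=q\Big(\|\rr\|^2+\frac{\|\lambda_1\s+\lambda_2\al\|^2}{\lambda_2}\Big)
\le q\Big(2R^2+\frac{2(p-1)\lambda_1^2}{\lambda_2}\Big).
\]
Hence $1+\lambda_2/q\le2(p+\lambda_2R^2/\lambda_1^2)$.

Now fix $(j,\tau)$, with $\dd_j\ne0$ since otherwise the facets are empty.
Along a line with direction $\dd_j$, the function $\dd_j^\top\rr^\star$ is
continuous and piecewise affine, with slopes $\dd_j^\top\M_\Lambda\dd_j>0$. The
line thus meets the disjoint union $\bigcup_{\s}\mathcal F_{\s,j,\tau}$ at most
once. The integral of $\bar\pi\,d\z$ over this whole union is at most $\Gamma$.
Summing over the $2p$ pairs $(j,\tau)$ gives the last term of $L$, and
$\|\nabla^2f\|\le L$.

\emph{All dictionaries and densities.} A segment starting at a point as above
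meets each subspace $\{\dd_i=\pm\dd_j\}$ at most once. Since $\nabla f$ is
continuous, it is $L$-Lipschitz on that segment. Such starting points are
dense, so it is $L$-Lipschitz on $\DD\times\WW$.

Under (A) alone, convolve $\pi$ in $\x$ with a smooth probability density
supported in the ball of radius $\eta$. The result satisfies (A$_2$) with
radius $R+\eta$, and by Minkowski's inequality $\Gamma$ does not increase. As
$\eta\to0$, the densities converge in $L^1$. The gradients converge because the
integrand of \eqref{eq:grad} is bounded. The bounds on the derivatives of
$\ell$ pass to the limit by continuity, and so does the Lipschitz estimate.

\emph{Optimality.} Take $m=1$, $\lambda_1=1$, $\D=[\frac12,\frac12]$,
$\w=(1,-1)^\top$ and the square loss. Let $x$ have a smooth density supported
in $[3,4]$, and let $y$ be independent and centered, with a smooth compactly
supported density. Then $f$ is a constant plus
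$\frac12\E[(\w^\top\al^\star)^2]$. Both coefficients are positive near $\D$. At
$\D$ they are equal, and $r^\star\ge2$. For $\EE=[1,-1]$ and $\V=0$,
\eqref{eq:dots} gives $\w^\top\dot\al=2r^\star/\lambda_2$, so
$\ddot f\ge16/\lambda_2^2$. Any Lipschitz constant is therefore at least
$8/\lambda_2^2$, while $K$, $R$ and $\Gamma$ do not depend on $\lambda_2$.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:sgd}}
\begin{IEEEproof}
We use the envelope argument of \cite{davis}. The problem defining $\hat\theta$
is $L'$-strongly convex. Hence $\hat\theta$ is $2$-Lipschitz in $\theta$, and
$\gamma$ is $6L'$-Lipschitz. Let $\varphi(\theta)$ be its optimal value, so
that $\min_\Theta F\le\varphi\le F$ on $\Theta$. By
Proposition~\ref{prop:lip},
\[
\langle\nabla F(\theta),\hat\theta-\theta\rangle
\le F(\hat\theta)-F(\theta)+\tfrac{L'}2\|\hat\theta-\theta\|^2
\le-\tfrac{L'}2\|\hat\theta-\theta\|^2 .
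\]
The vector $g_t$ is conditionally unbiased by \eqref{eq:grad}, and
$\|g_t\|\le G$ by \eqref{eq:bounds}. Since the projection is nonexpansive,
$\varphi(\theta_{t+1})\le F(\hat\theta_t)
+L'\|\theta_t-\rho_tg_t-\hat\theta_t\|^2$. Writing
$\gamma_t=\gamma(\theta_t)$, we get
\[
\E[\varphi(\theta_{t+1})\mid\theta_t]
\le\varphi(\theta_t)-\tfrac14\rho_t\gamma_t^2+L'G^2\rho_t^2 .
\]
Summation gives \eqref{eq:sgd} and the rate.

For the steps of \cite{tddl}, $\sum\rho_t=\infty$ and $\sum\rho_t^2<\infty$. So
$\sum\rho_t\gamma_t^2<\infty$ almost surely. With $C=6L'G$ we have
$|\gamma_{t+1}-\gamma_t|\le C\rho_t$, and therefore
$|\gamma_{t+1}^3-\gamma_t^3|\le6C\rho_t(\gamma_t^2+C^2\rho_t^2)$. This is
summable, so $\gamma_t$ converges. The limit is zero because
$\sum\rho_t=\infty$. By continuity, $\gamma$ vanishes at every limit point of
$(\theta_t)$.
\end{IEEEproof}

\end{document}
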